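# Computational Lower Bounds for Lifelong Dictionary Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alquier, Mai and Pontil proved that a lifelong learner can compete, with vanishing regret, against the best dictionary of $K$ atoms, and asked for a computationally efficient method. We determine how far this is possible. For polynomial-time learners that use $N$ atoms, the regret has a floor of order $\sqrt K/N$, up to a factor $N^{o(1)}$, which no polynomial amount of data removes. We give a gradient-based algorithm that reaches this floor. Under a hypothesis on refuting random constraints, we show that $\sqrt K/N^{1+\delta}$ is out of reach for every $\delta>0$, whatever algorithm is used within tasks. In particular, vanishing regret against a single atom in $\mathbb R^d$ requires $d^{1-o(1)}$ atoms. For $N=K$ the floor is $K^{-1/2}$ up to constants, assuming only $\mathrm{NP}\ne\mathrm{RP}$.

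## 1 INTRODUCTION

A learner that meets many related tasks can hope to find a few features that serve all of them. Alquier et al. (2017) showed that this is possible even for an adversarial sequence of tasks. For linear features and a bounded Lipschitz loss, their meta-algorithm EWA-LL competes with the best dictionary of $K$ atoms in $\mathbb R^d$. After $T$ tasks of $m$ observations, its regret is of order $\sqrt{Kd/T}\log T+\sqrt{K/m}$. However, EWA-LL samples from a Gibbs distribution on a non-convex set. The main question left open in that paper is whether the analysis extends to efficient methods, such as Monte Carlo approximations or the gradient scheme of Ruvolo and Eaton (2013).

The related bounds of Maurer et al. (2016) also require non-convex optimization. Efficient methods are known for well-specified statistical models (Tripuraneni et al., 2021). Without such a model, the standard route is the convex relaxation of Argyriou et al. (2008), which Denevi et al. (2018, 2019) run online with up to $d$ features. Bullins et al. (2019) also use a convex relaxation, and keep the rank of the representation under control. To our knowledge, the number of features that an efficient learner needs for a given regret was not known.

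This paper answers that question. We give a polynomial-time meta-algorithm with $N$ atoms whose regret is of order
$$\frac{\sqrt K}{N}+\sqrt{\frac{K\log d}{T}}+\sqrt{\frac Km}.$$
Plain random sparsification of the relaxation would give $\sqrt{K/N}$ for the first term. Our main result is that this term cannot be lowered to $\sqrt K/N^{1+\delta}$, provided that random conjunctions are hard to refute. The lower bound holds over the whole range $1\le K\le N$, for i.i.d. tasks, and for within-task algorithms that are nonlinear and computationally unbounded. For $N=K$ we obtain the exact order from a worst-case assumption.

The closest hardness results that we know concern other low-rank problems. Clarkson and Woodruff (2015) show that fitting a subspace under the sum of distances is NP-hard within a factor $1+1/\mathrm{poly}(d)$. Hardt et al. (2014) obtain arbitrary constant gaps in rank for matrix completion, under a coloring conjecture. Guruswami et al. (2026) obtain subpolynomial gaps for rank minimization over finite fields. In our problem, and under our stronger assumption, the gap is between rank $1$ and rank $d^{1-\delta}$, and the exponent of the excess loss is optimal.

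Section 2 describes the problem, and Section 3 gives the algorithm and its regret bound. Section 4 contains the lower bounds, which Section 5 carries over to learning-to-learn. The longer proofs are in Appendix A.

## 2 PROBLEM

Task $t\in\{1,\dots,T\}$ is a dataset $\mathcal S_t=((x_{t,i},y_{t,i}))_{i\le m}$ with $x_{t,i}\in\mathbb R^d$ and $\|x_{t,i}\|\le1$. The data are fixed in advance and revealed one pair at a time. The loss $\ell$ is convex and $\Phi$-Lipschitz in its first argument. We put
$$F_t(w)=\frac1m\sum_{i=1}^m\ell(\langle w,x_{t,i}\rangle,y_{t,i}).$$
Let $\mathcal D_K$ be the set of $d\times K$ matrices whose columns, called atoms, have unit norm. For a radius $B>0$, the *compound regret* of predictions $\hat y_{t,i}$ is
$$\mathcal R=\frac1{Tm}\sum_{t,i}\ell(\hat y_{t,i},y_{t,i})-\min_{D\in\mathcal D_K}\frac1T\sum_{t=1}^T\min_{\|h\|\le B}F_t(Dh).$$

A *learner with $N$ atoms* knows $d,K,N,T,m$ and has two parts.

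- Before task $t$, the meta-algorithm computes a matrix $\hat D_t\in\mathbb R^{d\times N}$ from the earlier datasets. We write $W_t$ for its column space.
- The within-task algorithm outputs $\hat y_{t,i}$. This may be any measurable function of the features $\hat D_t^\top x_{t,i}$, of all earlier raw observations, and of the learner's randomness.

This covers EWA-LL and its Metropolis–Hastings version, with $N=K$. It also covers averaging over $N'$ sampled dictionaries, with $N=KN'$.

The learner is *efficient* if its meta-algorithm is a randomized machine that reads the binary expansions of the data and outputs a rational matrix $\hat D_t$ in time polynomial in $d,K,N,T,m$. We place no limit on the within-task computation.

**Definition 2.1.** A learner has *floor* $\varepsilon(K,N)$ on a set of pairs $(K,N)$ if there is an integer $\alpha\ge1$ such that
$$\mathbb E\,\mathcal R\le\varepsilon(K,N)+\frac{(dKN)^\alpha}{\min(T,m)^{1/\alpha}}\tag{2.1}$$
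for all but finitely many of these pairs, all $d,T,m$, and all data.

Thus any polynomial rate of convergence to the floor is allowed. The bound of Alquier et al. says that EWA-LL has floor zero with $N=K$.

## 3 ALGORITHM

### 3.1 MW-LL Algorithm

We learn a positive semidefinite matrix of trace one by matrix exponential weights (Tsuda et al., 2005), and round it to $N$ atoms before each task. Define
$$\tilde F_t(w)=\frac{F_t(B\sqrt K\,w)}{B\Phi\sqrt K},\qquad \mathcal E(\Sigma)=\{\Sigma^{1/2}h:\|h\|\le1\},\qquad f_t(\Sigma)=\min_{w\in\mathcal E(\Sigma)}\tilde F_t(w).$$
The function $\tilde F_t$ is convex and $1$-Lipschitz. Any matrix $V$ maps the unit ball onto $\mathcal E(VV^\top)$.

The rounding keeps the leading eigenvectors and sketches the rest, an idea used for trace estimation by Meyer et al. (2021). If $d\le N$, let $V$ be $\Sigma^{1/2}$ padded with zero columns. Otherwise put $N_1=\lfloor N/2\rfloor$ and $N_2=\lceil N/2\rceil$, and let $(\lambda_i,v_i)$ be the eigenpairs of $\Sigma$ in decreasing order. Let $P$ have the columns $\sqrt{\lambda_i}v_i$ with $i\le N_1$, and let $P'$ have the remaining ones. Draw a $(d-N_1)\times N_2$ matrix $Q$ with independent uniform entries $\pm N_2^{-1/2}$, and set
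$$V=[P,\ P'Q].$$

**Lemma 3.1.** *Let $\Sigma\succeq0$ have trace one. Then $\|V\|_F=1$. For every $w\in\mathcal E(\Sigma)$ there is a random $\hat w\in\mathcal E(VV^\top)$ such that $\mathbb E|\langle\hat w-w,x\rangle|\le5/N$ whenever $\|x\|\le1$.*

Since $\|V\|_F=1$, there is an orthogonal $O$ with $\sqrt N\,VO\in\mathcal D_N$. To find it, take one column of squared norm above $1/N$ and one below, and rotate the pair until one of them has squared norm $1/N$. At most $N-1$ such rotations are needed.

> **Algorithm 1: MW-LL**
>
> **Data** The datasets $\mathcal S_1,\dots,\mathcal S_T$.
>
> **Input** A number of atoms $N$ and a learning rate $\eta>0$.
>
> **Loop** For $t=1,\dots,T$:
>
> **i** Let $\Sigma_t$ be $\exp(\eta\sum_{s<t}G_s)$ divided by its trace.
>
> **ii** Round $\Sigma_t$ to $V_t$, and set $\hat D_t=\sqrt N\,V_tO_t\in\mathcal D_N$.
>
> **iii** Predict by projected online gradient descent on the features $\hat D_t^\top x_{t,i}$, over the ball of radius $B\sqrt{K/N}$.
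>
> **iv** After the task, run $m$ steps of projected subgradient descent on $h\mapsto\tilde F_t(\Sigma_t^{1/2}h)$ over the unit ball. Let $u_t$ be the average of the $m$ subgradients of $\tilde F_t$ that are used.
>
> **v** Set $c_t=\max(\eta,\|\Sigma_t^{1/2}u_t\|)$ and $G_t=u_tu_t^\top/(2c_t)$.

Both gradient methods start at zero. For radius $b$ and gradient bound $b'$, they use the step size $b/(b'\sqrt m)$. Their average regret on the linearized losses is then at most $bb'/\sqrt m$ (Zinkevich, 2003).

### 3.2 Regret Bound

**Theorem 3.2.** *For all $K,N\ge1$, MW-LL with $\eta=\sqrt{\log(2d)/T}$ satisfies*
$$\mathbb E\,\mathcal R\le B\Phi\sqrt K\left(\frac5N+2\sqrt{\frac{\log(2d)}T}+\frac2{\sqrt m}\right).$$
*The term $5/N$ can be dropped when $N\ge d$.*

With $N=K$, the algorithm uses the same dictionaries and the same radius as EWA-LL. If also $T\le K^2$, the first term is at most a constant times the second. In that range the factor $\sqrt d\log T$ of Alquier et al. improves to $\sqrt{\log(2d)}$.

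Each task costs a constant number of eigendecompositions and polynomially many other operations. As is customary, we describe these in exact arithmetic; polynomial precision changes the bound by a negligible amount.

## 4 LOWER BOUNDS

In this section and the next, $\ell(y',y)=|y'-y|$, $B=\Phi=1$, and the labels lie in $[-1,1]$.

### 4.1 Spherical Tasks

Let $R\in\mathbb R^{p\times d}$ have operator norm at most one, and let $a\in\mathbb R^p$. The *spherical task* $(R,a)$ consists of $m$ independent copies of
$$x=R^\top g,\qquad y=\langle a,g\rangle,$$
where $g$ is uniform on the unit sphere of $\mathbb R^p$. Put $\kappa_p=\mathbb E|g_1|$. Writing $g$ as a normalized Gaussian vector shows that $\kappa_p\ge\sqrt{2/(\pi p)}\ge1/\sqrt{2p}$. On such tasks, nonlinear predictions do not help.

**Lemma 4.1.** *Let the tasks be spherical, with random parameters $(R_t,a_t)$ independent of the learner's randomness. Let $D^*\in\mathcal D_K$ and $w_t^*=D^*h_t$, where $h_t$ is a function of $(R_t,a_t)$ with $\|h_t\|\le1$. Then every learner satisfies*
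$$\mathbb E\,\mathcal R\ge\frac{\kappa_p}T\sum_{t=1}^T\mathbb E\Big[\min_{w\in W_t}\|a_t-R_tw\|-\|a_t-R_tw_t^*\|\Big].$$

*Proof.* Fix a step $(t,i)$, and condition on the task parameters, the earlier data and the learner's randomness. The comparator has expected loss $\kappa_p\|a_t-R_tw_t^*\|$.

Let $a'$ be the component of $a_t$ orthogonal to $R_tW_t$. Then $y-\hat y=Z+\langle a',g\rangle$, where $Z$ depends only on the projection of $g$ on $R_tW_t$. The reflection across $R_tW_t$ preserves the law of $g$, fixes $Z$, and changes the sign of $\langle a',g\rangle$. Hence $\mathbb E|y-\hat y|\ge\kappa_p\|a'\|$. ∎

In our reductions $p\ge3$, and $a$ and all columns of $R$ have at least inverse-polynomial norm. Each coordinate of $(x,y)$ therefore has a polynomially bounded density. Sampling $g$ to polynomial precision then gives every digit that an efficient meta-algorithm reads, except with exponentially small probability. So the reductions can simulate the spaces $W_t$. They never run the within-task algorithm.

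### 4.2 Any Number of Atoms

A *$k$-AND clause* on $n$ Boolean variables is a list of $k$ literals, and it is satisfied when all of them are true. The *value* of a formula is the largest fraction of its clauses satisfied by one assignment. In a *random formula*, all literals are independent and uniform.

**Assumption 4.2.** For every $s\in\mathbb N$ and $\theta>0$, there are arbitrarily large $k$ with the following property. No randomized polynomial-time algorithm, for all large $n$ and on formulas with $n^s$ clauses, both

- accepts every $k$-AND formula of value at least $2^{-\theta k}$ with probability at least $3/4$, and
- rejects a random $k$-AND formula with probability at least $3/4$.

This is a polynomial-density form of the random $k$-AND hypothesis of Feige (2002); see also Alon et al. (2011). Deriving hardness of improper learning from refutation at polynomial density follows Daniely and Shalev-Shwartz (2016).

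The assumption is known to hold for sum-of-squares algorithms. Indeed, the standard polynomial construction gives a $4s$-wise uniform law on $k$ bits with mass at least $(2k)^{-4s}$ on the all-true string. For large $k$ this exceeds $2^{-\theta k}$. By Theorem 1.1 of Kothari et al. (2017), proofs of degree $\sqrt n$ then fail to certify that a random formula has value below $2^{-\theta k}$. (Their clauses have distinct variables, which affects a vanishing fraction of ours.)

We can now state the main result.

**Theorem 4.3.** *Let $\delta\in(0,1)$, and let $K(N)\in\{1,\dots,N\}$ be computable in time polynomial in $N$. Under Assumption 4.2, no efficient learner has floor*
$$\frac{\sqrt K}{N^{1+\delta}}$$
*on the pairs $(K(N),N)$. This remains true if (2.1) is required only for $d\le N^{1+\delta}$.*

**Corollary 4.4.** *Let $K=1$, $\delta\in(0,1)$ and $\alpha\in\mathbb N$. Under Assumption 4.2, no efficient learner with at most $d^{1-\delta}$ atoms guarantees $\mathbb E\,\mathcal R\le d^\alpha\min(T,m)^{-1/\alpha}$.*

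*Proof.* If $d\le N^{1+\delta}$, then $d^{1-\delta}\le N$. Pad the dictionaries with zero columns and apply Theorem 4.3. ∎

For comparison, EWA-LL has such a guarantee with one atom, and MW-LL has it with $d$ atoms.

In the proof of Theorem 4.3, each task asks for a vector in the common kernel of a few random matrices, which are selected by clauses of the formula. A good assignment gives one vector that serves a noticeable fraction of the tasks. For a random formula, we must show that even a subspace of dimension close to $d$ rarely comes near the kernel. The following proposition does this.

**Proposition 4.5.** *For every $\Lambda\ge1$ there is $q_0(\Lambda)$ such that the following holds for all integers $q\ge q_0(\Lambda)$ and $L,N\ge1$. Let $d=2LN$, and let $A_1,\dots,A_L$ be $qN\times d$ matrices with independent uniform entries $\pm(qN)^{-1/2}$. With probability at least $1-6e^{-L}$:*

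*(a) $\sum_{j=1}^LA_j^\top A_j\preceq4L\,I$.*

*(b) For every $J\ge1$ and every subspace $W\subseteq\mathbb R^d$ of dimension at most $N$, independent uniform indices $j_1,\dots,j_J$ satisfy*
$$\mathbb P\Big(\exists\,w\in W\setminus\{0\}:\ \sum_{i=1}^J\|A_{j_i}w\|^2\le\Lambda^{-J}\|w\|^2\Big)\le2N\Big(\frac{34}\Lambda\Big)^J.$$

The matrices form a real, approximate version of the subspace designs of Guruswami and Xing (2013). For exact kernels, shrinking a subspace by random constraints is a list-decoding argument of Kopparty et al. (2018). We replace the dimension by a resolvent trace, in the spirit of Batson et al. (2012). This makes the threshold and the probability in (b) decay at nearly the same rate, which is what gives the sharp exponent.

### 4.3 Dictionaries of the Original Size

When $N$ is close to $K$, neither Assumption 4.2 nor the factor $N^\delta$ is needed.

**Theorem 4.6.** *There is a universal constant $c>0$ such that, unless $\mathrm{NP}=\mathrm{RP}$, no efficient learner has floor $c/\sqrt K$ on the pairs $(K,\lfloor(1+c)K\rfloor)$. This holds already for $d=2K$.*

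By padding with zero columns, the same is true for $N=K$. Theorem 3.2 gives floor $5/\sqrt K$ in that case.

*Remark 4.1.* For $N\le K/2$, and labels allowed up to $\sqrt K$, the floor $\sqrt K/N$ is unconditional. Take $d=2N$, and let $D^*$ contain each basis vector at least $\lfloor K/d\rfloor$ times. Take $R_t=I$ and $a_t=\lfloor K/d\rfloor^{1/2}e_{i_t}$, with independent uniform $i_t$. Since $\mathbb E\operatorname{dist}(e_{i_t},W_t)\ge\mathbb E\operatorname{dist}(e_{i_t},W_t)^2\ge1/2$, Lemma 4.1 gives $\mathbb E\,\mathcal R\ge\sqrt K/(8N)$.

## 5 LEARNING-TO-LEARN

In learning-to-learn, task distributions are drawn independently from an environment. The learner receives $m$ observations from each of $T$ tasks and outputs a dictionary with $N$ atoms. It then receives $m$ observations from a new task $P$, and predicts a test label from the features of the test input. Its excess risk is measured against
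$$\min_{D\in\mathcal D_K}\mathbb E_P\min_{\|h\|\le1}\mathbb E_{(x,y)\sim P}|y-\langle Dh,x\rangle|.$$

**Corollary 5.1.** *Theorems 4.3 and 4.6 hold with the expected excess risk in place of $\mathbb E\,\mathcal R$.*

*Proof.* Both reductions use i.i.d. spherical tasks. The proof of Lemma 4.1 applies to the test point. In each reduction, replace the average over $t$ by the single new task and the output dictionary. ∎

## 6 CONCLUDING REMARKS

With unlimited computation, the floor for lifelong dictionary learning is of order $\sqrt K/N$ for $N\le K/2$, and it is zero from $N=K$ on. Under the stated assumptions, the floor for efficient learners keeps following the curve $\sqrt K/N$. Thus no polynomial-time sampler or gradient method reproduces the worst-case guarantee of EWA-LL with the same number of atoms.

Theorem 4.3 leaves a factor $N^{o(1)}$ and rests on an average-case assumption. We do not know whether it follows from $\mathrm{NP}\ne\mathrm{RP}$. Our lower bounds use the absolute loss, and the optimal floor for smooth losses is left open.

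## A Proofs

### Proof of Lemma 3.1

If $d\le N$, take $\hat w=w$. Otherwise, $P'^\top P'$ is diagonal and $QQ^\top$ has unit diagonal. Hence $\|P'Q\|_F=\|P'\|_F$ and $\|V\|_F=1$. We also have
$$\|P'\|_{\rm op}^2=\lambda_{N_1+1}\le\frac1{N_1+1}\le\frac1{N_2}.$$
For fixed vectors $a,b$, the variable $a^\top(QQ^\top-I)b$ is an average of $N_2$ independent centered variables of variance $\sum_{i<j}(a_ib_j+a_jb_i)^2$. Therefore
$$\mathbb E|a^\top(QQ^\top-I)b|\le\sqrt{2/N_2}\,\|a\|\,\|b\|.\tag{A.1}$$

Write $w=Ph+P'h'$ with $\|h\|^2+\|h'\|^2\le1$. If $h'=0$, take $\hat w=w$. Otherwise put
$$v=Q^\top h',\qquad\tau=\min(1,\|h'\|/\|v\|),\qquad\hat w=Ph+\tau P'Qv\in\mathcal E(VV^\top).$$
Then
$$\hat w-w=\tau P'(QQ^\top-I)h'-(1-\tau)P'h'.$$
Since $1-\tau\le\frac12\big|\|v\|^2/\|h'\|^2-1\big|$, inequality (A.1) gives $\mathbb E(1-\tau)\le1/\sqrt{2N_2}$. Applying (A.1) again with $a=P'^\top x$ and $b=h'$, we get
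$$\mathbb E|\langle\hat w-w,x\rangle|\le\frac{\sqrt2}{N_2}+\frac1{\sqrt2\,N_2}\le\frac5N.\qquad∎$$

### Proof of Theorem 3.2

Let $D$ be an optimal dictionary and $\Sigma=DD^\top/K$, which has trace one. The loss of $D$ on task $t$ is $B\Phi\sqrt K\,f_t(\Sigma)$.

The gradients in step **iii** have norm at most $\Phi\sqrt N$. So the learner's loss on task $t$ is at most $B\Phi\sqrt K\,(f_t(V_tV_t^\top)+m^{-1/2})$. The matrices $\Sigma_t$ are not random, and Lemma 3.1 gives $\mathbb Ef_t(V_tV_t^\top)\le f_t(\Sigma_t)+5/N$, with no error when $N\ge d$. Thus
$$\frac{\mathbb E\,\mathcal R}{B\Phi\sqrt K}\le\frac5N+\frac1{\sqrt m}+\frac1T\sum_t\big(f_t(\Sigma_t)-f_t(\Sigma)\big).\tag{A.2}$$

Let $w_1,\dots,w_m\in\mathcal E(\Sigma_t)$ be the points visited in step **iv**, and let $\nabla_j$ be the subgradient of $\tilde F_t$ used at $w_j$. For $w\in\mathcal E(\Sigma)$, convexity and the gradient descent bound give
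$$f_t(\Sigma_t)-\tilde F_t(w)\le\frac1m\sum_j\langle\nabla_j,w_j-w\rangle\le\frac1{\sqrt m}-\|\Sigma_t^{1/2}u_t\|+\|\Sigma^{1/2}u_t\|.$$
For $c>0$ we have $a-b\le\frac{a^2-b^2}{2c}+\frac{(c-b)^2}{2c}$. Use this with $a=\|\Sigma^{1/2}u_t\|$, $b=\|\Sigma_t^{1/2}u_t\|$ and $c=c_t$ to obtain
$$f_t(\Sigma_t)-f_t(\Sigma)\le\frac1{\sqrt m}+\operatorname{tr}\big(G_t(\Sigma-\Sigma_t)\big)+\frac\eta2.\tag{A.3}$$

As $\|u_t\|\le1$, we have $0\preceq\eta G_t\preceq I/2$ and $\operatorname{tr}(\Sigma_tG_t^2)\le1/4$. Put $Z_t=\operatorname{tr}\exp(\eta\sum_{s<t}G_s)$. The Golden–Thompson inequality and $e^{\eta G_t}\preceq I+\eta G_t+\eta^2G_t^2$ yield
$$\log Z_{t+1}\le\log Z_t+\eta\operatorname{tr}(\Sigma_tG_t)+\eta^2/4.$$
Since $Z_1=d$ and $\log Z_{T+1}\ge\eta\sum_t\operatorname{tr}(\Sigma G_t)$, it follows that
$$\frac1T\sum_t\operatorname{tr}\big(G_t(\Sigma-\Sigma_t)\big)\le\frac{\log d}{\eta T}+\frac\eta4.$$
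Combining this with (A.2) and (A.3) proves the theorem. ∎

### Proof of Proposition 4.5

We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013) in the following form. There is a universal $c>0$ such that, if $\xi$ is a vector of independent signs and $\Pi$ is an orthogonal projection of rank $r\ge1$, then $\mathbb P(|\xi^\top\Pi\xi-r|\ge r/2)\le2e^{-cr}$.

Let $Q_j$ be fixed $d\times\nu_j$ matrices with orthonormal columns, and let $S=\sum_j\nu_j\ge1$. Applying the inequality to all entries of all the $A_j$ at once gives
$$\mathbb P\Big(\Big|\sum_j\|A_jQ_j\|_F^2-S\Big|\ge\frac S2\Big)\le2e^{-cqNS}.\tag{A.4}$$

*Step 1: proof of (a).* Take a $1/4$-net of the unit sphere of $\mathbb R^d$ with at most $9^d$ points, and apply (A.4) with all $Q_j$ equal to the same net point. Outside an event of probability $2\cdot9^{2LN}e^{-cqNL}$, the stacked matrix has squared operator norm at most $(4/3)^2\cdot3L/2\le4L$. For large $q$, this failure probability is at most $2e^{-L}$.

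*Step 2: few small singular values.* For a subspace $W$, let $\nu_j(W)$ be the number of singular values of $A_j|_W$ that are at most $1/2$. We show that, outside a further event of probability $4e^{-L}$,
$$\frac1L\sum_j\nu_j(W)\le\frac{\dim W}\Lambda\qquad\text{whenever }\dim W\le N.\tag{A.5}$$

Suppose that (a) holds and that (A.5) fails for a subspace of dimension $\nu$. Then there are matrices $U$ of size $d\times\nu$ and $Z_j$ of size $\nu\times\nu_j$, all with orthonormal columns, such that
$$S=\sum_j\nu_j>\frac{L\nu}\Lambda,\qquad\sum_j\|A_jUZ_j\|_F^2\le\frac S4.$$
Put $\epsilon=1/(20\sqrt\Lambda)$. The set of $a\times b$ matrices with orthonormal columns contains an $\epsilon$-net for the operator norm with at most $(3/\epsilon)^{ab}$ points. Let $U'$ and $Z_j'$ be net points within $\epsilon$ of $U$ and $Z_j$. By (a), each of the two sums
$$\sum_j\|A_j(U'-U)Z_j'\|_F^2,\qquad\sum_j\|A_jU(Z_j'-Z_j)\|_F^2$$
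is at most $4L\nu\epsilon^2\le S/100$. Hence
$$\sum_j\|A_jU'Z_j'\|_F^2\le\Big(\frac12+\frac2{10}\Big)^2S<\frac S2.$$

Fix $\nu$ and $(\nu_j)$. Since $d\nu+\nu S\le3\Lambda NS$, there are at most $(3/\epsilon)^{3\Lambda NS}$ choices of net points. Choose $q_0$ so that also $cq_0\ge3\Lambda\log(3/\epsilon)+2\Lambda$. By (A.4), the last display holds for some choice with probability at most $2e^{-2\Lambda NS}\le2e^{-2L\nu}$. There are at most $(\nu+1)^L\le e^{L\nu}$ sequences $(\nu_j)$. Summing over them and over $\nu\ge1$ gives at most $4e^{-L}$.

*Step 3: one random index.* Now fix matrices satisfying (a) and (A.5), and a subspace $W$ of dimension at most $N$. We restrict every $A_j$ to $W$. For a positive semidefinite operator $Y$ on $W$, put $\Psi(Y)=\operatorname{tr}(I+Y)^{-1}$. We claim that, for uniform $j$,
$$\mathbb E_j\,\Psi\big(\Lambda(Y+A_j^\top A_j)\big)\le\frac{34}\Lambda\,\Psi(Y).\tag{A.6}$$

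Split $W=W^-\oplus W^+$ according to whether the eigenvalues of $Y$ are at most $1$ or greater than $1$. Let $Y_+$ be the restriction of $Y$ to $W^+$, and put $\nu=\dim W^-$ and $\mu=\operatorname{tr}Y_+^{-1}$. Then $\nu+\mu\le2\Psi(Y)$.

Fix $j$, and write $A=A_j$ and $X=Y+A^\top A$. Let $U^-\subseteq W^-$ be spanned by the right singular vectors of $A|_{W^-}$ with singular value greater than $1/2$. The subspace $U=U^-\oplus W^+$ has codimension $\nu_j(W^-)$ in $W$. Define a linear map on $U$ by
$$\Gamma(w^-+w^+)=\big(Y_+^{1/2}w^+,\ A(w^-+w^+)\big).$$
The compression $X_U$ of $X$ to $U$ satisfies $X_U\succeq\Gamma^\top\Gamma$.

Let $H$ be the pseudo-inverse of $A|_{U^-}$, so that $\|H\|_{\rm op}\le2$ and $\|H\|_F^2\le4\nu$. Then $\Gamma$ has the left inverse
$$(u,v)\mapsto Y_+^{-1/2}u+H\big(v-AY_+^{-1/2}u\big).$$
The pseudo-inverse of $\Gamma$ has the smallest Frobenius norm among its left inverses. Since $U^-\perp W^+$, this gives
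$$\operatorname{tr}X_U^{-1}\le\operatorname{tr}(\Gamma^\top\Gamma)^{-1}\le\mu+4\nu+4\|AY_+^{-1/2}\|_F^2.$$

By Cauchy interlacing, the $i$-th largest eigenvalue of $X$ is at least that of $X_U$ for $i\le\dim U$. Therefore
$$\Psi(\Lambda X)\le\nu_j(W^-)+\Lambda^{-1}\operatorname{tr}X_U^{-1}.$$
Now average over $j$. By (A.5), $\mathbb E_j\nu_j(W^-)\le\nu/\Lambda$. By (a), $\mathbb E_j\|A_jY_+^{-1/2}\|_F^2\le4\mu$. The average is thus at most $(5\nu+17\mu)/\Lambda$, which proves (A.6).

*Step 4: proof of (b).* Set $Y_0=0$ and $Y_i=\Lambda(Y_{i-1}+A_{j_i}^\top A_{j_i})$. By (A.6), $\mathbb E\Psi(Y_J)\le N(34/\Lambda)^J$. Moreover $Y_J\preceq\Lambda^J\sum_iA_{j_i}^\top A_{j_i}$. On the event in (b), $Y_J$ therefore has an eigenvalue at most $1$, so $\Psi(Y_J)\ge1/2$. Markov's inequality completes the proof. ∎

### Proof of Theorem 4.3

Suppose that such a learner exists, with exponent $\alpha$ in (2.1). We construct an algorithm that contradicts Assumption 4.2.

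*Step 1: parameters.* Fix an integer $b\ge5/\delta$, and put $\gamma=1/b$ and $\Lambda=34^b$. Fix an integer $r\ge1$ with $q=2^r\ge q_0(\Lambda)$. For formulas on $n$ variables, set
$$L=(2n)^r,\quad N=L^b,\quad K=K(N),\quad d=2LN,\quad T=m=(dN^2)^{\alpha^2}N^{3\alpha}.$$
Then $L=N^\gamma$, and $d\le N^{1+\delta}$ for large $n$. The guarantee (2.1) gives
$$\mathbb E\,\mathcal R\le\sqrt K\,N^{-1-\delta}+N^{-3}.\tag{A.7}$$

All these numbers are polynomial in $n$ and do not depend on the arity of the clauses. Choose $s$ so that $n^s\ge T^4$ for large $n$, and put $\theta=\gamma/(2r)$. Let $k\ge r$ be an arity given by Assumption 4.2 for $(s,\theta)$, and let $k'=\lfloor k/r\rfloor\ge k/(2r)$.

Let $J$ be the smallest multiple of $k'$ with $\Lambda^J\ge N^{1+4\gamma}$, and put $\sigma=\Lambda^{-J/2}$. For large $n$,
$$J\le\log_2N,\qquad\Lambda^{-k'/2}N^{-1/2-2\gamma}\le\sigma\le N^{-1/2}.\tag{A.8}$$

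*Step 2: the algorithm.* Identify $\{1,\dots,L\}$ with the ordered $r$-tuples of literals. Draw $A_1,\dots,A_L$ as in Proposition 4.5, and reject if (a) fails. The conclusions of the proposition hold with probability $1-o(1)$, and we fix matrices for which they do.

A *run* starts by drawing a uniform coordinate $i_0\in\{1,\dots,d\}$. It then generates $T$ independent tasks as follows. Draw $J/k'$ clauses of the formula uniformly with replacement. Cut the first $rk'$ literals of each clause into $k'$ tuples. This gives indices $j_1,\dots,j_J$; let $A$ be the matrix that stacks $A_{j_1},\dots,A_{j_J}$. The task is the spherical task with $p=JqN+1$ and
$$R=\rho\begin{pmatrix}\xi\,e_{i_0}^\top\\A\end{pmatrix},\qquad a=\frac{\rho\,\xi\sqrt K}2\,(1,0,\dots,0)^\top,\qquad\xi=\frac\sigma{\sqrt L},\qquad\rho=\frac1{\sqrt{5JL}}.$$
By (a), $\|A\|_{\rm op}^2\le4JL$, so $\|R\|_{\rm op}\le1$. Also $\|a\|\le\sigma\sqrt K\le1$. Hence the data are admissible.

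Feed the tasks to the meta-algorithm. Call task $t$ a *hit* if some nonzero $w\in W_t$ satisfies $\|Aw\|\le\sigma\|w\|$, where $A$ is the matrix of that task. Deciding this amounts to testing whether a rational quadratic form is positive definite on a rational subspace, which takes polynomial time. The run *succeeds* if a uniformly chosen task is a hit.

The algorithm performs $36L$ independent runs and accepts if any of them succeeds. It runs in time polynomial in $n$.

*Step 3: random formulas are rejected.* The algorithm draws at most $36LTJ$ positions among $n^s\ge T^4$ clauses. Since $T\ge N^3$, these positions are all distinct with probability $1-o(1)$. Up to $o(1)$ in total variation, all the indices are therefore independent and uniform.

In that idealized experiment, $W_t$ is independent of the indices of task $t$. Since $34/\Lambda=\Lambda^{-(1-\gamma)}$ and $\gamma\le1/4$, Proposition 4.5(b) bounds the probability of a hit by
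$$2N\Lambda^{-(1-\gamma)J}\le2N^{1-(1-\gamma)(1+4\gamma)}\le2N^{-2\gamma}=\frac2{L^2}.$$
So the algorithm accepts with probability at most $72/L+o(1)$.

*Step 4: formulas of large value are accepted.* Fix an assignment that satisfies at least a fraction $2^{-\theta k}$ of the clauses. Exactly $n^r=L/q$ tuples consist of true literals. Their matrices have $LN=d/2$ rows in total. So the orthogonal projection $\Pi$ on their common kernel has trace at least $d/2$, and at least a third of the coordinates satisfy $\Pi_{ii}\ge1/4$.

Condition on such a coordinate $i_0$. The unit vector $u=\Pi e_{i_0}/\|\Pi e_{i_0}\|$ has $u_{i_0}\ge1/2$. Let $D^*$ consist of $K$ copies of $u$, so that it represents every multiple of $u$ of norm at most $\sqrt K$.

All clauses of a given task are satisfied with probability at least
$$2^{-\theta kJ/k'}\ge2^{-\gamma J}\ge1/L.$$
On such a task $Au=0$, and $w_t^*=\sqrt K\,u/(2u_{i_0})$ satisfies $Rw_t^*=a$. On the other tasks take $w_t^*=0$. Then
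$$\mathbb E\|a-Rw_t^*\|\le(1-1/L)\,\|a\|.$$

Suppose next that task $t$ is not a hit. For $w\in W_t$, write $w_{i_0}=v\sqrt K/2$. Since $\|Aw\|\ge\sigma|w_{i_0}|$,
$$\|a-Rw\|^2\ge\|a\|^2\big((1-v)^2+Lv^2\big)\ge\frac{\|a\|^2}{1+1/L}.$$
In particular $\|a-Rw\|\ge(1-\frac1{2L})\|a\|$.

Let $\pi$ be the probability that the run succeeds, given $i_0$. Lemma 4.1 yields
$$\mathbb E\,\mathcal R\ge\kappa_p\|a\|\Big(\frac1{2L}-\pi\Big).$$
By (A.8), there are constants $c',c''>0$ independent of $n$ such that
$$\frac{\kappa_p\|a\|}{4L}\ge\frac{c'\sigma\sqrt K}{JL^2\sqrt N}\ge\frac{c''\sqrt K}{N^{1+4\gamma}\log N}.$$
As $4\gamma<\delta$, this exceeds the right side of (A.7) for large $n$. Hence $\pi\ge1/(4L)$.

Each run thus succeeds with probability at least $1/(12L)$. The algorithm accepts with probability at least $1-e^{-3}-o(1)$. Together with Step 3, this contradicts Assumption 4.2. ∎

### Proof of Theorem 4.6

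We reduce from Max-Cut on graphs of maximum degree three. There are constants $\beta_0<\beta_1$ such that it is NP-hard to distinguish graphs with a cut containing at least a fraction $\beta_1$ of the edges from graphs in which every cut contains at most a fraction $\beta_0$ (Berman and Karpinski, 1999). Take such a graph, with $K$ vertices, none isolated, and $n_e$ edges. Then $K/2\le n_e\le3K/2$.

*Step 1: a weighted point set.* Split $\mathbb R^{2K}$ into orthogonal planes, one for each vertex. In the plane of $v$, put $a_{v,+}=(1,0)$ and $a_{v,-}=(4/5,3/5)$, each with weight $480$. For each edge $uv$, add the two points
$$(a_{u,+}+a_{v,-})/\sqrt2,\qquad(a_{u,-}+a_{v,+})/\sqrt2,$$
each with weight $1$. All points have unit norm, and the total weight $\Omega$ lies in $[960K,963K]$.

Let $\operatorname{cost}(W)$ be the weighted sum of the distances from these points to $W$. For $z\in\{+,-\}^K$, let $W_z$ be the span of the vectors $a_{v,z_v}$. The two points of a vertex have total distance $3/5$ to $W_z$. The two points of an edge have total distance $3/5$ if $z$ cuts the edge, and $3\sqrt2/5$ otherwise. Thus
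$$\operatorname{cost}(W_z)=\tfrac35\big(480K+\sqrt2\,n_e-(\sqrt2-1)\operatorname{cut}(z)\big).\tag{A.9}$$
We claim that for $K\le N\le2K$ and every $W$ of dimension at most $N$, some $z$ satisfies
$$\operatorname{cost}(W)\ge\operatorname{cost}(W_z)-294(N-K).\tag{A.10}$$

*Step 2: the vertex points.* We may assume $\dim W=N$. Let $\Pi$ be the orthogonal projection on $W$. Let $r_v\le r_v'$ be the distances of the two points $a_{v,\pm}$ to $W$, and let $z_v$ select the closer one. Let $b_v$ be a unit vector in the plane of $v$ orthogonal to $a_{v,z_v}$.

The compression $M_v$ of $I-\Pi$ to this plane has trace $\tau_v=r_v^2+1-\|\Pi b_v\|^2$. Since $\sum_v\tau_v=2K-N$,
$$\sum_v\|\Pi b_v\|^2=\sum_vr_v^2+N-K.\tag{A.11}$$
Dropping the index $v$, we show that
$$r+r'\ge\tfrac35\tau+r/40.\tag{A.12}$$

If $r\ge2/5$, then $r+r'-\frac35\tau\ge2r-\frac35(1+r^2)\ge r/40$. The last inequality holds at $r=2/5$ and $r=1$, and hence in between by concavity.

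Suppose $r<2/5$. Computing the trace and determinant of $M$ in the basis $a_+,a_-$ gives
$$\tfrac9{25}\tau=r^2+r'^2-\tfrac85a_+^\top Ma_-\le(r+r')^2-\tfrac25rr',\qquad\tfrac9{25}\det M\le r^2r'^2.$$
The eigenvalues of $M$ lie in $[0,1]$, so $\tau-1\le\det M$. Also $\tau-1\le r^2$. Taking the geometric mean of the two bounds gives $\tau-1\le\frac53r^2r'\le\frac23rr'$. Since $\tau\le29/25$,
$$\tfrac9{25}\tau^2=\tfrac9{25}\tau+\tfrac9{25}\tau(\tau-1)\le(r+r')^2-\tfrac1{10}rr'\le(r+r'-r/40)^2,$$
where the last step uses $r'\ge(r+r')/2$. This proves (A.12).

Summing (A.12) over $v$, the vertex points cost at least
$$288K-288(N-K)+12\sum_vr_v.$$

*Step 3: the edge points.* Write a point $a$ of the edge $uv$ as $\alpha_ua_{u,z_u}+\alpha_va_{v,z_v}+b$, with $b\in\operatorname{span}(b_u,b_v)$. Then $|\alpha_u|,|\alpha_v|\le1$ and $\|b\|=\operatorname{dist}(a,W_z)\le1$. By Cauchy–Schwarz, $\|\Pi b\|^2\le\|b\|^2(\|\Pi b_u\|^2+\|\Pi b_v\|^2)$. Using $\sqrt{1-x}\ge1-x$ on $[0,1]$, we get
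$$\operatorname{dist}(a,W)\ge\operatorname{dist}(a,W_z)-\|\Pi b_u\|^2-\|\Pi b_v\|^2-r_u-r_v.$$
Each vertex occurs in at most six edge points. By (A.11), the edge points therefore cost at most $12\sum_vr_v+6(N-K)$ less for $W$ than for $W_z$. Adding the bound of Step 2 proves (A.10).

*Step 4: the reduction.* Put $\bar c=\operatorname{cost}/\Omega$. Let $\vartheta\le1$ be the right side of (A.9) at cut size $\beta_1n_e$, divided by $\Omega$. Define $c_1$ by
$$4c_1=\frac{\frac35(\sqrt2-1)(\beta_1-\beta_0)}{2\cdot963},$$
and take $c=c_1/4$ and $N=\lfloor(1+c)K\rfloor$. If every cut has at most $\beta_0n_e$ edges, (A.9) and (A.10) show that $\bar c(W)\ge\vartheta+3c_1$ for all $W$ of dimension at most $N$.

Suppose that an efficient learner has floor $c/\sqrt K$. Choose $T=m$ polynomial in $K$ so that (2.1) gives $\mathbb E\,\mathcal R\le2c/\sqrt K$ for $d=2K$. Run its meta-algorithm on the spherical tasks $(I,a_t)$, where the $a_t$ are independent draws from the weighted point set.

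If some $z$ cuts at least $\beta_1n_e$ edges, apply Lemma 4.1 with the orthonormal atoms $a_{v,z_v}$ and with $w_t^*$ the projection of $a_t$ on $W_z$. Since $\kappa_{2K}\ge1/(2\sqrt K)$ and $a_t$ is independent of $W_t$,
$$\mathbb E\,\frac1T\sum_t\bar c(W_t)\le\vartheta+4c=\vartheta+c_1.$$
By Markov's inequality, the average $\frac1T\sum_t\bar c(W_t)$ is then at most $\vartheta+2c_1$ with probability at least $c_1/2$. In the other case it is always at least $\vartheta+3c_1$.

Computing this average to accuracy $c_1/3$, and repeating a constant number of times, decides the Max-Cut problem in randomized polynomial time with one-sided error. Hence $\mathrm{NP}=\mathrm{RP}$. ∎
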